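# Minimax Index Estimation beyond the Limit of Variable Selection for the Gaussian Spatial Single-Index Varying-Coefficient Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the index of a spatial single-index varying-coefficient model with $n$ sites and $q$ coefficient functions, at most $s$ of them nonzero, when an adversary replaces $k$ responses. We assume independent normal regressors and errors, well-spread sites, a known weight matrix of bounded degree, and a signal of constant strength. The minimax error is bounded above and below by multiples of
$$\min\Big\{1,\ \Big(\frac1{\sqrt n}+\frac kn\Big)\Big(1+\frac qn\,\mathrm e^{-cn/s}\Big)^{1/2}\Big\},$$
with a different constant $c$ in each bound. For an explicit submodel without spatial lag or outliers, we find the exact exponent of $n$ in the critical range $s\asymp n/\log n$. It varies continuously through two regimes and then jumps to the root-$n$ value. Before the jump, only a vanishing fraction of the active variables can be selected, yet the index can still be estimable at a polynomial rate.

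**Keywords:** spatial single-index varying-coefficient model; minimax lower bound; variable selection; adversarial outliers

## 1. Introduction

Spatial data often show both dependence between neighbouring responses and regression effects that change from place to place. The spatial autoregressive model [1] describes the first feature, and the single-index varying-coefficient model [2] can describe the second. Wang, Wang and Song [3] combined them and fitted the result with splines, an adaptive lasso and the exponential squared loss of [4].

For a fixed number $q$ of coefficient functions, they state that variable selection is consistent and that the index is estimated at the root-$n$ rate. Their simulations also consider $q=200$ with $n=324$ and, separately, outlying responses. We ask how far any estimator can carry the root-$n$ rate in these two directions, and what replaces it afterwards.

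High-dimensional theory for such models has mainly treated cases in which the coefficient functions can be estimated. Ref. [5] studied robust variable selection, and Ref. [6] obtained minimax rates for sparse coefficient functions of an observed variable. Some quantities remain estimable when regression coefficients are not. Refs. [7,8] estimated the explained variance of a dense isotropic regression in dimension $o(n^2)$. Ref. [9], the closest work in aim, detected and located a change point in sparse and dense regressions.

Ref. [10] found a threshold in sparse regression below which the best correlation with the true vector tends to zero. For the index, what matters is the speed of this decay. A corresponding exponent for independent features appears in [11]. Refs. [12,13] showed that high dimension amplifies adaptive outliers in normal mean testing, with bounds that match up to logarithmic factors.

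To our knowledge, the joint effect of dimension, sparsity and outliers on the index has not been determined. Under the conditions of Section 3, we obtain the following.

1. We prove a lower bound for all $n,q,s,k$. Sparsity acts through an effective dimension $q\,\mathrm e^{-cn/s}$, and the same quantity amplifies the outliers.
2. We construct an estimator that attains a bound of the same form with a smaller $c$. It loses no logarithmic factor and needs neither $k$ nor the spatial parameter. It is not computationally efficient.
3. We determine the exact minimax exponent in the family used for the lower bound, without spatial lag or outliers. This exponent is discontinuous.

Section 2 gives the model and the estimator, Section 3 the general bounds, and Section 4 the tuning. Section 5 treats the example, and Section 6 concludes. The proofs are in Appendix A.

## 2. Methodology

### 2.1. Model Setup

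The model of [3] is
$$y_i=\rho\sum_{j=1}^n w_{ij}y_j+z_i^Tg(U_i^T\alpha)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here $U_i\in\mathbb R^m$ is a site, $m\ge2$ is fixed, $z_i\in\mathbb R^q$, $g=(g_1,\dots,g_q)^T$ and $\|\alpha\|=1$.

We observe the sites, the regressors, $W=(w_{ij})$, and a vector $\tilde Y$ that differs from $Y=(y_i)$ in at most $k$ entries. The adversary who produces $\tilde Y$ may use all the data and parameters, and may randomize.

The loss is $d(\alpha,\beta)=\{1-(\alpha^T\beta)^2\}^{1/2}$, which is a metric on lines. The minimax error is
$$\mathcal R=\inf\Big\{\delta:\ \text{some }\hat\alpha\text{ satisfies }\sup P\{d(\hat\alpha,\alpha)>\delta\}\le\tfrac14\Big\},$$
with the supremum taken over parameters and adversaries. We write $\operatorname{ham}$ for Hamming distance and set $\operatorname{sgn}0=1$.

### 2.2. Removal of the Spatial Lag

Let $\tilde e(r)=(I_n-rW)\tilde Y$ and
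$$\tilde Q(r)=\sum_{i,j}w_{ij}\operatorname{sgn}\tilde e_i(r)\operatorname{sgn}\tilde e_j(r).$$
This is a sign version of the quadratic moments of [14]. Let $\hat\rho$ be the smallest $r\in n^{-1/2}\mathbb Z\cap[0,1]$ with $\tilde Q(r)\le0$, or zero if there is none. From now on, the responses enter only through the signs $\hat a_i=\operatorname{sgn}\tilde e_i(\hat\rho)$.

### 2.3. The Robust Index Estimator

The construction uses tuning parameters $h,\Delta,\tau,\lambda,\kappa$. A *window* is a pair $(u,l)$, where $1\le l\le m$ and $u$ belongs to a fixed finite $h$-net of $\{\|u\|\le1/2\}$. Let $\iota_l$ be the $l$th coordinate vector.

**Step 1.** In a given window, let $I_\pm$ index the sites within $h^2$ of $u\pm2h\iota_l$. Put $I=I_+\cup I_-$ and $\chi_i=\pm1/|I_\pm|$ on $I_\pm$. For $a'\in\{\pm1\}^I$, let
$$\tilde b(a')=\sum_{i\in I}\chi_ia'_iz_i,\qquad b_j(a')=\operatorname{sgn}\tilde b_j(a')\,\big(|\tilde b_j(a')|-\tau\big)_+ .$$

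**Step 2.** Take a candidate direction $\beta$ and a vector $v$ from a fixed orthonormal basis of $\beta^\perp$. In each slab $\{x:j\Delta\le\beta^Tx<(j+1)\Delta\}$, form as many disjoint pairs as possible, with one site within $h^2$ of $u+hv$ and the other within $h^2$ of $u-hv$. Let $J_\pm$ index the paired sites on the two sides. Put $J=J_+\cup J_-$ and $\xi_i=\pm1$ on $J_\pm$.

**Step 3.** For $a\in\{\pm1\}^n$, define the contrast $T(a)=F_+(a)-F_-(a)$, where
$$F_\pm(a)=\max_{a'\in\{\pm1\}^I}\Big\{\pm\sum_{i\in J}\xi_ia_i\tanh\frac{z_i^Tb(a')}{\sqrt\kappa}-\lambda\operatorname{ham}(a',a_I)\Big\}. \tag{2}$$

**Step 4.** Let $M(\beta;a)$ be the largest $|T(a)|$ over windows and basis vectors $v$. Let $\mathcal N$ be a maximal $\sqrt{\kappa/n}$-separated set of directions, and take
$$\hat\alpha\in\arg\min_{\beta\in\mathcal N}M(\beta;\hat a). \tag{3}$$

When $\beta=\alpha$, paired sites have nearly the same index, so $F_+$ and $F_-$ have nearly the same mean. The maximum in (2) is McShane's Lipschitz envelope [15], and it limits the influence of each sign.

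## 3. Theoretical Properties

Fix $L\ge2$, and let $2\le s\le q$ and $0\le k\le n$. We use the following conditions.

- **(C1)** All $z_i\sim N(0,I_q)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are independent, and $1/L\le\sigma\le L$.
- **(C2)** The function $g$ is twice continuously differentiable and has at most $s$ nonzero components. The Euclidean norms of $g,g',g''$ are at most $L$, and $\|g'(t_0)\|\ge1/L$ for some $|t_0|\le1/2$.
- **(C3)** The sites are nonrandom and $\|U_i\|\le L$. If $K$ is the intersection of a slab with a ball contained in the unit ball, then $K$ contains at least $n\operatorname{vol}(K)/L-L\sqrt n$ sites.
- **(C4)** The matrix $W$ is nonrandom and nonnegative. It has zero diagonal, unit row sums, and at most $L$ nonzero entries in each row and column. Moreover, $0\le\rho\le1-1/L$, and the column sums of $(I_n-\rho W)^{-1}$ are at most $L$.

The simulations in [3] also use normal regressors, a square grid and a block weight matrix of bounded degree. For large $L$, the grid satisfies (C3) after rescaling to $[-1,1]^2$.

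Unless indicated otherwise, positive constants $c,C$ depend only on $(m,L)$. Define
$$\kappa(x)=1+\frac qn\,\mathrm e^{-xn/s},\qquad \psi(x)=\min\Big\{1,\Big(\frac1{\sqrt n}+\frac kn\Big)\sqrt{\kappa(x)}\Big\}.$$

**Theorem 1.** *Over the class given by (C1)–(C4), $\mathcal R\ge c\,\psi(6)$. This remains true when $\rho=0$, $\sigma$ is known and $g$ is analytic.*

The next result shows that only the constants in Theorem 1, including the constant 6, can be improved.

**Theorem 2.** *Assume (C1)–(C4) and the tuning of Section 4. There is $c_*>0$ such that, for every $\epsilon>0$, the estimator (3) satisfies*
$$P\{d(\hat\alpha,\alpha)>C_\epsilon\,\psi(c_*)\}\le\epsilon,$$
*uniformly over parameters and adversaries.*

Substitution into the two bounds gives the following.

**Corollary 1.** *Assume (C1)–(C4).*

*(i) If $s\log(q/n)\le c_*n$, then $\mathcal R\asymp n^{-1/2}+k/n$.*

*(ii) If $s\ge n$, then $\mathcal R\asymp\min\{1,(n^{-1/2}+k/n)\sqrt{q/n}\}$.*

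*(iii) If $n\to\infty$, $q/n\to\infty$ and $s\log(q/n)\ge12n$, then $\sqrt n\,\mathcal R\to\infty$, even when $k=0$.*

Thus sparsity removes the whole cost of dimension in case (i) and none of it in case (ii). The two ranges of $s$ are separated by only a logarithmic factor. The quantity $q\,\mathrm e^{-cn/s}$ reflects the number of inactive variables that survive a threshold of order $s^{-1/2}$.

## 4. Algorithm

### 4.1. Choice of the Tuning Parameters

The parameters are chosen in this order:

1. a small constant $h\le\min\{1/8,1/(2\sqrt m)\}$;
2. $\Delta=C_1n^{-1/2}$ with $C_1$ large;
3. $\tau=\tau_0s^{-1/2}$ with $\tau_0$ small, and a large constant $\lambda\ge2$;
4. $\kappa=\kappa(c_*)$, with $c_*$ from Lemma A3.

These choices use $s$ and $L$, but not $k,\rho,\sigma$ or $g$. If $n$ is so small that a set in Section 2.3 is empty, $\hat\alpha$ is defined arbitrarily.

### 4.2. Computational Cost

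There are $O(n^{(m-1)/2})$ contrasts. Evaluating (2) by enumeration takes exponential time, so Theorem 2 is a statement about statistical attainability only.

## 5. An Example with Exact Exponents

Divide $pB$ coordinates into $p$ blocks of length $B$. Let $\Theta$ consist of the $B^p$ unit vectors with exactly one nonzero entry, equal to $p^{-1/2}$, in each block. For a known $\omega\in(0,1)$, consider
$$g(t)=\sqrt\omega\begin{pmatrix}\theta\cos t\\ \theta\sin t\end{pmatrix},\qquad \theta\in\Theta,\qquad \sigma^2=1-\omega,\qquad \rho=0. \tag{4}$$
Then $s=2p$ and $q=sB$, and the regressors explain a fraction $\omega$ of the variance. Put
$$\nu_*=\frac{\omega}{-\log(1-\omega)}<1,$$
$$H(\nu)=\max_{0\le\eta\le1}\{\eta-\nu\eta(1+\eta)\}=\begin{cases}1-2\nu,&0<\nu\le1/3,\\[2pt] (1-\nu)^2/(4\nu),&1/3<\nu<1.\end{cases}$$

**Theorem 3.** *Consider (4) with $\alpha$ and $\theta$ unknown, $\omega$ fixed and $k=0$, under (C1) and (C3). Suppose that*
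$$\frac{\log B}{\log n}\to\gamma\in(0,\infty),\qquad \nu_n:=\frac{n\omega}{s\log B}\to\nu\in(0,\infty).$$

*(i) If $\nu<\nu_*$, then $\mathcal R=n^{-\{1-\gamma H(\nu)\}_+/2+o(1)}$.*

*(ii) If $\nu>\nu_*$, then $\mathcal R\asymp n^{-1/2}$.*

*(iii) If $\nu<\nu_*$ and $\theta$ is uniform on $\Theta$, any rule that selects at most $s$ variables finds an expected fraction $o(1)$ of the active ones, even when $\alpha$ is known.*

The value $\nu_*$ corresponds to the capacity threshold in [10,16]. The two branches of $H$ are those of ideal thresholding for independent features [11]. The lower bound in (i) shows that, up to $\nu_*$, no joint use of the regressors improves on the exponent given by marginal screening.

Since $H(\nu_*)>0$, the exponent always jumps at $\nu_*$. Table 1 gives an instance. With the same $\gamma$ and $\omega=0.95$, the jump is from about $0.134$ to $1/2$.

**Table 1.** The exponent $x$ in $\mathcal R=n^{-x+o(1)}$ for $q=n^{3+o(1)}$ and $\omega=1/2$, where $\nu_*\approx0.721$.

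| $\nu$ | $\le1/4$ | $1/3$ | $1/2$ | $\uparrow\nu_*$ | $>\nu_*$ |
|---|---|---|---|---|---|
| $x$ | $0$ | $1/6$ | $3/8$ | $\approx0.473$ | $1/2$ |

## 6. Summary

In the Gaussian version of the model of [3], the best accuracy for the index is governed by an effective dimension $q\,\mathrm e^{-cn/s}$, which multiplies the sampling error and the effect of outliers alike. Successful variable selection is not needed for a polynomial rate.

For the full class, our two bounds have different constants in the exponential. They can therefore differ by a power of $n$ between cases (i) and (ii) of Corollary 1. Theorem 3 closes this gap only for the family (4) with $k=0$ and $\nu\ne\nu_*$. Non-normal or contaminated regressors, adaptation to $s$, and efficient computation are not treated.

## Appendix A. Proofs

### Appendix A.1. The Related Lemmas

Write $t_i=U_i^T\alpha$, $e_i=z_i^Tg(t_i)+\varepsilon_i$ and $a_i=\operatorname{sgn}e_i$. Lemmas A1–A4 assume (C1)–(C4) and that $n$ exceeds a suitable constant.

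**Lemma A1.** *With probability at least $1-\epsilon$, $\operatorname{ham}(\hat a,a)\le C_\epsilon(\sqrt n+k)$.*

**Proof of Lemma A1.** Let $Q(r)$ be the analogue of $\tilde Q(r)$ for $Y$. Put $G=W(I_n-\rho W)^{-1}$ and $\delta=\rho-r$, so that $(I_n-rW)Y=(I_n+\delta G)e$. The matrix $G$ has bounded row and column sums, and $G\ge W$ entrywise. Also $e\sim N(0,D)$, with $D$ diagonal and $c\le D_{ii}\le C$.

Take a small constant $r_0\le1/L$ and let $0\le r\le\rho+r_0$. Then $I_n+\delta G$ and its inverse have bounded absolute row and column sums. For $r\le\rho$ this follows from $0\le(I_n-rW)^{-1}\le(I_n-\rho W)^{-1}$, and for $r>\rho$ from the Neumann series. Hence the covariance $\Gamma$ of $(I_n-rW)Y$ has eigenvalues in $[c,C]$ and bounded absolute row sums. For $i\ne j$,
$$\Gamma_{ij}=\delta(G_{ij}D_{jj}+G_{ji}D_{ii})+\delta^2(GDG^T)_{ij}.$$

We have
$$EQ(r)=\frac2\pi\sum_{i,j} w_{ij}\arcsin\frac{\Gamma_{ij}}{(\Gamma_{ii}\Gamma_{jj})^{1/2}},\qquad \sum_{i,j} w_{ij}^2\ge \frac nL.$$
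For $\delta\ge0$, $\Gamma_{ij}\ge c\delta w_{ij}$. For $\delta<0$, the arcsine is at most $-c|\delta|w_{ij}+C\delta^2$. Therefore, if $r_0$ is small,
$$\operatorname{sgn}(\delta)\,EQ(r)\ge cn|\delta|.$$

By [17], the correlation between square-integrable functions of two jointly normal vectors is at most their largest canonical correlation. So the sign products for $(i,j)$ and $(i',j')$ have absolute covariance at most $C(|\Gamma_{ii'}|+|\Gamma_{ij'}|+|\Gamma_{ji'}|+|\Gamma_{jj'}|)$. Summing gives $\operatorname{Var}Q(r)\le Cn$. The adversary affects at most $(L+1)k$ residuals, so $|\tilde Q(r)-Q(r)|\le Ck$.

Let $u=K(n^{-1/2}+k/n)$, with $K$ large depending on $\epsilon$. We may assume that $u$ is small, since the claim is otherwise trivial. Apply Chebyshev's inequality at each grid point $r\le\rho+r_0$ with $|\delta|\ge u$. The failure probabilities sum to at most $\sum C/(n\delta^2)\le C/K$. Outside this event, $\tilde Q(r)$ has the strict sign of $\delta$ at all these points, and so $|\hat\rho-\rho|\le2u$.

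An unaffected residual can then have the wrong sign only if $|e_i|\le2u|(Ge)_i|$. Now $(Ge)_i-G_{ii}e_i$ is independent of $e_i$ and has bounded variance, and $2uG_{ii}\le1/2$. This event therefore has probability at most $Cu$. Markov's inequality finishes the proof. $\square$

Set $\mu(t)=g(t)/\{\sigma^2+\|g(t)\|^2\}^{1/2}$. The map $g\mapsto\mu$ preserves zero components. On $\|g\|\le L$, its Jacobian has eigenvalues in $[c,C]$ and its second derivative is bounded. Thus
$$1-\|\mu\|^2\ge c,\qquad \|\mu'\|+\|\mu''\|\le C,\qquad \|\mu'(t_0)\|\ge c.$$
Let $\varphi_q$, $\varphi$ and $\Phi$ denote the standard normal densities and distribution function. The vectors $x_i=a_iz_i$ are independent with densities $f_{\mu(t_i)}$, where
$$f_\mu(x)=2\varphi_q(x)\Phi(w),\qquad w=\mu^Tx/(1-\|\mu\|^2)^{1/2}.$$
Let $\bar f_\mu$ be the density of $N(0,I_q-\mu\mu^T)$. The next identity is a form of Price's theorem [18].

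**Lemma A2.** *We have $\nabla_\mu f_\mu=-\sqrt{2/\pi}\,\nabla_x\bar f_\mu$, and $f_\mu$ has mean $\sqrt{2/\pi}\,\mu$. If $1-\|\mu\|^2\ge c$, then $\int\bar f_\mu^2/f_\mu\le C$.*

**Proof of Lemma A2.** The first claim follows from
$$\varphi_q(x)\varphi(w)=\Big(\frac{1-\|\mu\|^2}{2\pi}\Big)^{1/2}\bar f_\mu(x),\qquad \nabla_\mu w=\frac{(I_q-\mu\mu^T)^{-1}x}{(1-\|\mu\|^2)^{1/2}}.$$
Integration by parts shows that the mean has Jacobian $\sqrt{2/\pi}\,I_q$, and it vanishes at $\mu=0$. Finally, $\bar f_\mu/f_\mu\le C\varphi(w)/\Phi(w)\le C(1+|w|)$, and $w\sim N(0,\|\mu\|^2)$ under $\bar f_\mu$. $\square$

In each window, put
$$\bar b=E\tilde b(a_I)=\sqrt{2/\pi}\sum_{i\in I}\chi_i\mu(t_i),$$
so that $\|\bar b\|\le2$. Fix a window with $\|u-t_0\alpha\|\le h$ and $|\alpha_l|\ge m^{-1/2}$, and call it *good*. Its sites satisfy $|t_i-t_0|\le4h$, and Taylor expansion gives $\bar b=4\sqrt{2/\pi}\,h\alpha_l\mu'(t_0)+O(h^2)$. We can therefore fix $h$ and a constant $\delta_0>0$ such that, in the good window,
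$$\operatorname{sgn}(\alpha_l)\,\bar b^T\mu'(t)\ge2\delta_0\qquad\text{for }|t-t_0|\le4h. \tag{A1}$$
By (C3), $|I_\pm|\ge cn$ in every window.

**Lemma A3.** *For $\tau_0$ small and $\lambda$ large, there is $c_*>0$ with the following property. Each window has an event $\mathcal A$, determined by $(z_i,a_i)_{i\in I}$ and of probability at least $1-Cn^{-1/2}$, on which:*

*(i) $\|b(a')\|^2\le C\kappa(c_*)$ for all $a'$;*

*(ii) $\sup_{|t|\le1}|\{b(a')-\bar b\}^T\mu'(t)|\le\delta_0$ whenever $\operatorname{ham}(a',a_I)\le2n/\lambda$.*

**Proof of Lemma A3.** We start with (ii). Since $\mu'(t)$ has at most $s$ nonzero entries,
$$|\{b(a')-\tilde b(a')\}^T\mu'(t)|\le\tau\sqrt s\,\|\mu'(t)\|\le C\tau_0.$$
The seminorm $\|x\|_*=|x^T\mu'(0)|+\int_{-1}^1|x^T\mu''(t)|\,dt$ dominates $\sup_{|t|\le1}|x^T\mu'(t)|$. As $E\|z_i\|_*^4\le C$, we have $\sum_I\|z_i\|_*^2\le Cn$ with probability at least $1-C/n$. The Cauchy–Schwarz inequality then gives $\|\tilde b(a')-\tilde b(a_I)\|_*\le C\lambda^{-1/2}$ for all the $a'$ in (ii).

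Also $\operatorname{Var}\{x^T\tilde b(a_I)\}\le C\|x\|^2/n$ for each $x$, so $E\|\tilde b(a_I)-\bar b\|_*\le Cn^{-1/2}$. Choose $\tau_0$ and $\lambda$ so that the first two errors are at most $\delta_0/3$, and apply Markov's inequality to the third.

For (i), fix $a'$. Then $\tilde b(a')\sim N(0,\varsigma^2I_q)$ with $\varsigma^2\le C/n$, so $\tau^2/(2\varsigma^2)\ge c_*n/s$ for some $c_*>0$. For $Z\sim N(0,1)$ and $x\ge0$,
$$E\exp\{(|Z|-x)_+^2/4\}\le1+2\int_0^\infty \mathrm e^{y^2/4}\varphi(x+y)\,dy\le1+\sqrt2\,\mathrm e^{-x^2/2}.$$
Hence $\|b(a')\|^2\le4\varsigma^2(2n+\sqrt2\,q\,\mathrm e^{-c_*n/s})$, except with probability $\mathrm e^{-2n}$. Take a union bound over at most $2^n$ vectors $a'$. $\square$

**Lemma A4.** *Let $\bar T=E\{T(a)\mid(z_i,a_i)_{i\in I}\}$ and $d=d(\alpha,\beta)$. On $\mathcal A$,*
$$|\bar T|\le Cn\kappa^{-1/2}(d+\Delta).$$
*In the good window, if $d\ge C\Delta$, there is a nonrandom basis vector $v$ for which $|\bar T|\ge cn\kappa^{-1/2}d$ on $\mathcal A$.*

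**Proof of Lemma A4.** At least $h^2/\Delta-2$ slabs lie in $\{x:|\beta^T(x-u)|\le h^2/2\}$. Each meets both balls of Step 2 in volume at least $c\Delta$. For $C_1$ large, (C3) gives at least $\sqrt n$ pairs in each such slab. Hence $|J|\ge cn$. The sets $I$ and $J$ are disjoint.

Let $i'$ be the partner of $i$. Then $\xi_i(U_i-U_{i'})=2hv+w$, with $\|w\|\le2h^2$ and $|\beta^Tw|\le\Delta$. Therefore
$$|\xi_i(t_i-t_{i'})-2h\,v^T\alpha|\le2h^2d+\Delta,\qquad |v^T\alpha|\le d. \tag{A2}$$

Condition on the data in $I$, and suppose that $\mathcal A$ holds. Because $\tanh$ is odd, $F_+$ is a bounded Lipschitz function of $(x_i)_{i\in J}$. Let $b^*=b(a^*)$, where $a^*$ is its first maximizer in a fixed ordering. Comparison with $a'=a_I$ shows that $\operatorname{ham}(a^*,a_I)\le2n/\lambda$ for every value of $(x_i)_{i\in J}$. So Lemma A3(ii) always applies to $b^*$. With $V_i=x_i^Tb^*/\sqrt\kappa$, almost everywhere
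$$\nabla_{x_i}F_+=\xi_i\kappa^{-1/2}\operatorname{sech}^2(V_i)\,b^*.$$

Exchanging the members of every pair turns $F_+$ into $F_-$. Put $t_i(r)=(1-r)t_{i'}+rt_i$. Let $E_r$ denote expectation for independent $x_i\sim f_{\mu(t_i(r))}$, and let $E_{r,i}$ be the same with the $i$th density replaced by $\bar f_{\mu(t_i(r))}$. Then $\bar T=E_1F_+-E_0F_+$. Lemma A2 and integration by parts give
$$\bar T=\sqrt{\frac2{\pi\kappa}}\int_0^1\sum_{i\in J}\xi_i(t_i-t_{i'})\,E_{r,i}\big[\operatorname{sech}^2(V_i)\,b^{*T}\mu'(t_i(r))\big]\,dr. \tag{A3}$$
The upper bound follows from (A2) and $|b^{*T}\mu'|\le C$.

In the good window, choose $v$ with $|v^T\alpha|\ge d/\sqrt m$. By (A2), all $\xi_i(t_i-t_{i'})$ have the same sign and absolute value at least $cd$. By (A1) and Lemma A3(ii), all $b^{*T}\mu'(t_i(r))$ have the same sign and absolute value at least $\delta_0$.

It remains to bound the average of $\operatorname{sech}^2(V_i)$ from below. For fixed $b$, the sum $\sum_J(x_i^Tb)^2$ is $\|b\|^2$ times a chi-squared variable $S$ with $|J|$ degrees of freedom, and $E\mathrm e^{S/4}\le2^{n/2}$. The maximum of $2^n$ such variables has mean at most $6n\log2$. Lemma A3(i) therefore gives $\sum_JE_rV_i^2\le Cn$.

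By Lemma A2 and the Cauchy–Schwarz inequality, $E_{r,i}|V_i|\le C(E_rV_i^2)^{1/2}$. Since $\operatorname{sech}^2x\ge\mathrm e^{-2|x|}$, Jensen's inequality yields
$$\frac1{|J|}\sum_{i\in J}E_{r,i}\operatorname{sech}^2(V_i)\ge\exp\Big\{-\frac2{|J|}\sum_{i\in J}E_{r,i}|V_i|\Big\}\ge c.$$
Substitution in (A3) completes the proof. $\square$

The remaining lemmas concern (4), with $\theta$ uniform on $\Theta$. Additional regressors with zero coefficients change nothing. Split $z_i$ into the two parts that match (4), and put
$$X_i(t)=z_i^{(1)}\cos t+z_i^{(2)}\sin t,\qquad X_i=X_i(t_i).$$
Then $y_i=\sqrt\omega\,X_i^T\theta+\varepsilon_i$. The law of $(\theta,X,Y)$ does not depend on $(t_i)$. The derivatives $\dot X_i=X_i'(t_i)$ are independent standard normal vectors, independent of $(\theta,X,Y)$.

Let $\theta'$ be a conditionally independent draw from the posterior of $\theta$ given $(X,Y)$. Put $R=\theta^T\theta'$ and $\bar R=(ER^2)^{1/2}$.

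**Lemma A5.** *With $c_\omega$ depending only on $\omega$ and $L$,*
$$\mathcal R\ge c_\omega\min\{1,(n^{-1/2}+k/n)\bar R^{-1/2}\}.$$

**Proof of Lemma A5.** For any $t\in\mathbb R^n$, let $P_t$ be the law of the regressors and responses with index values $t$, averaged over $\theta$. Its score for $t_i$ is
$$S_i=\sqrt\omega\,\sigma^{-2}\dot X_i^TE(\varepsilon_i\theta\mid X,Y).$$
The independence of the $\dot X_i$ makes these scores orthogonal. The variable $\varepsilon_i'=y_i-\sqrt\omega X_i^T\theta'$ has the same law as $\varepsilon_i$, so Hölder's inequality gives
$$ES_i^2=\omega\sigma^{-4}E(\varepsilon_i\varepsilon_i'R)\le\sqrt3\,\omega\sigma^{-2}\bar R=:\mathcal I.$$
Integrating the derivative of the density along a segment, we obtain
$$\operatorname{TV}(P_t,P_{t'})\le\tfrac12\sqrt{\mathcal I}\,\|t-t'\|. \tag{A4}$$

Next we couple coordinate by coordinate, in the spirit of [19]. Changing only $t_i$ leaves unchanged the joint law of the regressors and all responses other than $y_i$. A maximal coupling of the conditional laws of $y_i$ therefore converts one law into the other by altering only $y_i$. By (A4), it does so with probability at most $\frac12\sqrt{\mathcal I}|t_i-t_i'|$.

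Composing these steps converts $P_t$ into $P_{t'}$, with at most $\frac12\sqrt{\mathcal I}\|t-t'\|_1$ expected replacements. For $k\ge1$, let the adversary apply this rule unless it requires more than $k$ replacements. By Markov's inequality, the resulting law is within $\sqrt{\mathcal I}\|t-t'\|_1/(2k)$ of $P_{t'}$.

Take directions $\alpha,\alpha'$ at angle
$$u=\min\{1,\ \max(n^{-1/2},k/n)/(2L\sqrt{\mathcal I})\}.$$
Their index values satisfy $|t_i-t_i'|\le Lu$. Either with no replacements or with the adversary above, the two observed laws are within total variation $1/4$. If $\mathcal R<\frac12\sin u$, some event would have probability at least $3/4$ under one law and at most $1/4$ under the other. Hence $\mathcal R\ge\frac12\sin u$. $\square$

Let $\mathcal L_r$ be the density of a standard bivariate normal pair with correlation $r$, relative to an independent pair:
$$\log\mathcal L_r(x,y)=-\tfrac12\log(1-r^2)+\frac{r(x+y)^2}{4(1+r)}-\frac{r(x-y)^2}{4(1-r)}.$$
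Write $E^{(r')}$ for expectation under correlation $r'$. Since $x+y$ and $x-y$ are independent, for $0\le\eta\le1$,
$$E^{(r)}\mathcal L_r^\eta=\{(1-r^2)^\eta(1-\eta^2r^2)\}^{-1/2},\qquad E^{(r')}\mathcal L_r=(1-rr')^{-1}. \tag{A5}$$
Put $\Lambda_\theta=\prod_i\mathcal L_{\sqrt\omega}(X_i^T\theta,y_i)$ and $\Lambda=B^{-p}\sum_\theta\Lambda_\theta$. The next proof combines Gallager's fractional moments [20], the decomposition by blocks in [16], and the planting argument of [21].

**Lemma A6.** *Let $\delta,\eta\in(0,1]$, $0\le j\le p$ and $u=\omega j/p$. Then $P(\Lambda<\delta)\le\delta$, and*
$$P(R=j/p,\ \Lambda\ge\delta)\le\delta^{-1}\binom pjB^{-\eta j}\{(1-u)^\eta(1-\eta^2u)\}^{-n/2}.$$

**Proof of Lemma A6.** The first claim holds because $\Lambda$ is the density of $(X,Y)$ relative to a probability measure. The second is trivial for $j=0$.

Fix a set $A$ of $j\ge1$ blocks. Let $\Sigma_A=B^{-p}\sum\Lambda_\vartheta$, summed over those $\vartheta\in\Theta$ that agree with $\theta$ in exactly these blocks. Their posterior probability is $\Sigma_A/\Lambda\le1$. On $\{\Lambda\ge\delta\}$, it is therefore at most $(\Sigma_A/\Lambda)^\eta\le\delta^{-1}\Sigma_A^\eta$.

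Let $\mathcal F$ be generated by $\theta$, $Y$ and the columns of $X$ in the support of $\theta$. The other columns are independent of $\mathcal F$. Let $\theta_A$ be the part of $\theta$ in the blocks $A$. For each $\vartheta$ in the sum, normal convolution gives
$$E(\Lambda_\vartheta\mid\mathcal F)=\prod_i\mathcal L_{\sqrt u}\big(X_i^T\theta_A/\|\theta_A\|,\ y_i\big). \tag{A6}$$
The sum has at most $B^{p-j}$ terms, and the pairs in (A6) have correlation $\sqrt u$. Conditional Jensen's inequality and (A5) give
$$E\Sigma_A^\eta\le B^{-\eta j}\{(1-u)^\eta(1-\eta^2u)\}^{-n/2}.$$
Now sum over $A$. $\square$

### Appendix A.2. Proofs of the Main Theorems

**Proof of Theorem 1.** Use (4) with $\omega=1/2$, $p=\min\{\lfloor s/2\rfloor,n\}$ and $B=\lfloor q/(2p)\rfloor$. Set the remaining coefficient functions to zero. This family satisfies (C1) and (C2).

Take $\eta=1$ in Lemma A6, and note that $(1-u)^{-n}\le\mathrm e^{nj/p}$. With $A=p\,\mathrm e^{2n/p}/B$,
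$$E(\mathrm e^{nR};\ \Lambda\ge\delta)\le\delta^{-1}(1+\mathrm e^{2n/p}/B)^p\le\delta^{-1}\mathrm e^A.$$
The choice $\delta=\mathrm e^{-x/2}$ gives $P(nR>A+x)\le2\mathrm e^{-x/2}$ for $x\ge0$. Hence $n\bar R\le A+4$. Since $p\le n$, $B\ge q/(4n)$ and $2n/p\le2+6n/s$,
$$\bar R\le\min\Big\{1,\ \frac4n+4\mathrm e^2\,\frac nq\,\mathrm e^{6n/s}\Big\}.$$
Thus $\bar R^{-1}\ge c\min\{n,\kappa(6)\}$, and Lemma A5 gives $\mathcal R\ge c\,\psi(6)$. $\square$

**Proof of Theorem 2.** Put $\delta=\sqrt{\kappa/n}$, so that $\Delta\le C_1\delta$. By enlarging $C_\epsilon$, we may assume that $n$ is large and $\delta\le1$. There are boundedly many windows, so all their events $\mathcal A$ hold with probability at least $1-\epsilon/4$.

McDiarmid's inequality [22] states that a function of $n$ independent variables, each of which can change it by at most $D$, deviates from its mean by more than $x$ with probability at most $2\exp\{-2x^2/(nD^2)\}$. Given the data in $I$, it applies to $T(a)$ with $D=4$:
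$$P\{|T(a)-\bar T|>x\}\le2\exp\{-x^2/(8n)\}.$$

Choose $\beta_0\in\mathcal N$ with $d(\alpha,\beta_0)\le\delta$. By Lemma A4, for a large integer $K$, we have $M(\beta_0;a)\le K\sqrt n$ outside a further event of probability $\epsilon/4$.

At most $Cj^{m-1}$ points of $\mathcal N$ satisfy $j\delta\le d(\alpha,\beta)<(j+1)\delta$. By the lower bound in Lemma A4, outside an event of probability $\sum_{j\ge K}Cj^{m-1}\mathrm e^{-cj^2}\le\epsilon/4$,
$$M(\beta;a)\ge c\sqrt n\,d(\alpha,\beta)/\delta\quad\text{for all }\beta\in\mathcal N\text{ with }d(\alpha,\beta)\ge K\delta.$$

Changing one sign changes each of $F_\pm$ by at most $\lambda$. Thus $|M(\beta;\hat a)-M(\beta;a)|\le2\lambda\operatorname{ham}(\hat a,a)$ for all $\beta$, however $\hat a$ depends on the data. By (3) and Lemma A1, outside one more event of probability $\epsilon/4$,
$$M(\hat\alpha;a)\le M(\beta_0;a)+4\lambda\operatorname{ham}(\hat a,a)\le C_\epsilon(\sqrt n+k).$$
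Therefore $d(\hat\alpha,\alpha)\le C_\epsilon\delta(1+k/\sqrt n)$. Since also $d\le1$, the theorem follows. $\square$

**Proof of Theorem 3.** Constants may now depend on $\omega,\gamma,\nu$. Note that $p\asymp n/\log n$.

*Lower bounds and part (iii).* The lower bound in (ii) follows from Lemma A5 and $\bar R\le1$. Suppose that $\nu<\nu_*$. Lemma A6 with $\delta=n^{-2}$ gives, for $j\ge1$,
$$P(R=j/p,\ \Lambda\ge n^{-2})\le n^2\Big[\frac{\mathrm ep}j\,B^{-\eta+\nu_nA(u,\eta)}\Big]^j,$$
where
$$A(u,\eta)=\frac{-\eta\log(1-u)-\log(1-\eta^2u)}u.$$
This function increases in $u$. It satisfies $A(0+,\eta)=\eta+\eta^2$ and $A(\omega,\eta)=\eta/\nu_*+O(\eta^2)$.

Fix $\epsilon>0$. For $j\le c_\epsilon p$, with $c_\epsilon$ small, use the maximizer $\eta$ in the definition of $H(\nu)$. The bracket is then at most $(\mathrm ep/j)B^{-H(\nu)+\epsilon}$ for large $n$. For $j>c_\epsilon p$, use a small fixed $\eta$. Because $\nu<\nu_*$, the bracket is then at most $(\mathrm e/c_\epsilon)B^{-c}$.

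For large $n$, the bracket is therefore at most $1/2$ whenever
$$j\ge j_0:=\max\{2\mathrm ep\,B^{-H(\nu)+\epsilon},\ \log^2n\}.$$
Summing gives $P(R\ge j_0/p)\le2n^{-2}$, so $\bar R\le j_0/p+2/n$. As $\epsilon$ is arbitrary,
$$\bar R\le n^{-\min\{1,\gamma H(\nu)\}+o(1)}.$$
Lemma A5 now gives the lower bound in (i).

Let $\pi_j$ be the posterior probability that variable $j$ is active, with $\alpha$ known. Then $E\sum_j\pi_j^2=s\,ER$. By the Cauchy–Schwarz inequality, a selected set of size at most $s$ contains at most $s\bar R^{1/2}=o(s)$ active variables on average. This proves (iii).

*Reduction of the upper bounds.* Fix a small $\epsilon>0$. Using (C3), form a set $J$ by taking $\lfloor\epsilon n/m\rfloor$ sites within $1/(4m)$ of each point $\iota_l/2$. Then $\sum_JU_iU_i^T\succeq c_\epsilon nI_m$. Let $I$ contain all the other sites.

Suppose that the data in $I$ produce a list $\mathcal V$, of bounded length, of unit vectors with nonnegative entries. Put $\zeta=\max_{v\in\mathcal V}v^T\theta$, and suppose that $\sqrt n\,\zeta\to\infty$ in probability. Let $(\hat v,\hat\alpha)$ maximize
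$$\sum_{i\in J}y_i\,v^TX_i(U_i^T\beta)\qquad\text{over }v\in\mathcal V,\ \|\beta\|=1.$$
Given the data in $I$, this criterion has mean $\sqrt\omega\,v^T\theta\sum_J\cos\{U_i^T(\alpha-\beta)\}$.

Its centred part is $\operatorname{Re}\sum_J\epsilon_i^v\exp(-\mathrm iU_i^T\beta)$, with independent centred complex variables $\epsilon_i^v$ of bounded variance. Expand the exponential and use $E\|\sum_J\epsilon_i^vU_i^{\otimes j}\|\le C\sqrt n$ for all $j$. This shows that both the supremum and the Lipschitz constant of the centred part on $\|\beta\|\le1$ are $O_p(\sqrt n)$.

The bound on the supremum gives $\hat v^T\theta\ge\zeta-O_p(n^{-1/2})$. Comparing $(\hat v,\hat\alpha)$ with $(\hat v,\alpha)$, and using $1-\cos x\ge x^2/3$ for $|x|\le2$, we get
$$c_\epsilon n\,(\hat v^T\theta)\|\hat\alpha-\alpha\|^2\le O_p(\sqrt n)\|\hat\alpha-\alpha\|.$$
Hence, uniformly in the parameters,
$$d(\hat\alpha,\alpha)=O_p\big(1/(\sqrt n\,\zeta)\big). \tag{A7}$$

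We build one vector of $\mathcal V$ for each $\beta$ in a fixed Euclidean $(\epsilon/L)$-net of the sphere. It suffices to analyse the net point nearest to $\alpha$. From now on, write $X_i=X_i(U_i^T\beta)$ for $i\in I$. Then $X_i$ and $y_i$ have standard normal marginals and are jointly normal, with covariance $\sqrt\omega\,c_i\theta$, where $c_i=\cos\{U_i^T(\alpha-\beta)\}\in[1-\epsilon,1]$.

*Upper bound in (i).* We may assume that $\gamma H(\nu)<1$, since $\mathcal R\le1$. Put $\nu'=(1-4\epsilon)^2\nu$, with $\epsilon$ so small that $\gamma H(\nu')<1$. Let $V=\sum_Iy_iX_i/\|y_I\|$. Given $y_I$, this vector is normal, with mean $A_1\theta$ and covariance $I_{pB}-A_2\theta\theta^T$, where $A_1\ge(1-\epsilon)\sqrt\omega\|y_I\|$ and $0\le A_2\le1$.

We can thus write $V=A_3\theta+Z$, with $Z\sim N(0,I_{pB})$ and $A_3\ge A_1-|\theta^TZ|$. With probability tending to one, $A_3p^{-1/2}\ge x_n:=\sqrt{2\nu'\log B}$.

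Put $\eta=\min\{1,(1-\nu')/(2\nu')\}$, and select the coordinates with $V_j>(1+\eta)x_n$. Let $v$ be the normalized indicator of the selected set, or a coordinate vector if the set is empty. Let $N_1$ and $N_0$ count the selected coordinates inside and outside the support of $\theta$.

Since $\gamma\eta^2\nu'\le\gamma H(\nu')<1$, normal tail bounds and the inequalities of Chebyshev and Markov give, with probability tending to one,
$$N_1\ge pB^{-\eta^2\nu'-o(1)},\qquad N_0\le pB^{1-(1+\eta)^2\nu'+o(1)}.$$
Direct substitution shows that $2\eta^2\nu'+1-(1+\eta)^2\nu'=H(\nu')$. Therefore
$$\zeta^2\ge\frac{N_1^2}{p(N_1+N_0)}\ge B^{-H(\nu')-o(1)}.$$
Apply (A7) and let $\epsilon\downarrow0$.

*Upper bound in (ii).* Let $v\in\Theta$ maximize $\Lambda_v=\prod_I\mathcal L_{\sqrt\omega}(X_i^Tv,y_i)$. Since $E(y_i-\sqrt\omega X_i^T\theta)^2\le1-\omega+\epsilon^2$, Chebyshev's inequality gives
$$\log\Lambda_\theta\ge\frac{n\omega}{2\nu_*}-C\epsilon n$$
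with probability tending to one.

Identity (A6) still holds, and its pairs now have correlations $c_i\sqrt u$. By (A5), $E\Lambda_\vartheta\le(1-\epsilon)^{-n}$ whenever $\vartheta^T\theta\le\epsilon$. By Markov's inequality, with probability tending to one, all such $\vartheta$ satisfy
$$\log\Lambda_\vartheta\le p\log B+C\epsilon n=\frac{n\omega}{2\nu_n}+C\epsilon n.$$
If $\nu>\nu_*$ and $\epsilon$ is small, none of them is the maximizer. Thus $\zeta\ge\epsilon$, and (A7) gives the rate $n^{-1/2}$. $\square$

## References

1. Cliff, A.D.; Ord, J.K. *Spatial Autocorrelation*; Pion: London, UK, 1973.
2. Fan, J.; Yao, Q.; Cai, Z. Adaptive varying-coefficient linear models. *J. R. Stat. Soc. Ser. B* **2003**, *65*, 57–80.
3. Wang, Y.; Wang, Z.; Song, Y. Robust variable selection with exponential squared loss for the spatial single-index varying-coefficient model. *Entropy* **2023**, *25*, 230.
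4. Wang, X.; Jiang, Y.; Huang, M.; Zhang, H. Robust variable selection with exponential squared loss. *J. Am. Stat. Assoc.* **2013**, *108*, 632–643.
5. Song, Y.; Jian, L.; Lin, L. Robust exponential squared loss-based variable selection for high-dimensional single-index varying-coefficient model. *J. Comput. Appl. Math.* **2016**, *308*, 330–345.
6. Klopp, O.; Pensky, M. Sparse high-dimensional varying coefficient model: Nonasymptotic minimax study. *Ann. Stat.* **2015**, *43*, 1273–1299.
7. Verzelen, N.; Gassiat, E. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **2018**, *24*, 3683–3710.
8. Kong, W.; Valiant, G. Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems*, 2018.
9. Cho, H.; Li, H. Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.
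10. Reeves, G.; Xu, J.; Zadik, I. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
11. Donoho, D.; Jin, J. Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Philos. Trans. R. Soc. A* **2009**, *367*, 4449–4470.
12. Narayanan, S. Private high-dimensional hypothesis testing. In *Conference on Learning Theory*, 2022.
13. Canonne, C.; Hopkins, S.B.; Li, J.; Liu, A.; Narayanan, S. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.
14. Lin, X.; Lee, L.-F. GMM estimation of spatial autoregressive models with unknown heteroskedasticity. *J. Econom.* **2010**, *157*, 34–52.
15. McShane, E.J. Extension of range of functions. *Bull. Am. Math. Soc.* **1934**, *40*, 837–842.
16. Joseph, A.; Barron, A.R. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inf. Theory* **2012**, *58*, 2541–2557.
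17. Kolmogorov, A.N.; Rozanov, Y.A. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* **1960**, *5*, 204–208.
18. Price, R. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inf. Theory* **1958**, *4*, 69–72.
19. Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* **1986**, *32*, 445–446.
20. Gallager, R.G. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory* **1965**, *11*, 3–18.
21. Achlioptas, D.; Coja-Oghlan, A. Algorithmic barriers from phase transitions. In *IEEE Symposium on Foundations of Computer Science*, 2008.
22. McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*; Cambridge University Press: Cambridge, UK, 1989; pp. 148–188.
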